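# Locally Optimizing a Totally Monotone Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demaine and Langerman left an exponential gap in the number of probes needed to find a local maximum of a totally monotone matrix. We close it. For $n\times n$ matrices the answer is $\Theta(n)$ deterministically and, up to a logarithmic factor, $n^{1/2}$ with randomization and $n^{1/3}$ with quantum probes. For deterministic algorithms we obtain tight bounds for every shape of matrix. For randomized algorithms we show that the speedup fades as rows are added. With $n$ columns and fixed $k$, $O(n^{1-2^{-k}}\log n)$ probes suffice for $n^{k-1/2}$ rows, while $\Omega(n^{1-2^{-k}})$ are necessary for $n^k$ rows. All lower bounds hold even when the local maximum is unique.

## 1 Introduction

Totally monotone matrices underlie many fast algorithms in geometry and dynamic programming. Their defining property is that once a row overtakes an earlier row, it stays ahead in all later columns. The SMAWK algorithm of Aggarwal et al. [2] finds the largest entry of such an $m\times n$ matrix with $O(m+n)$ probes. Can we do much better if we ask only for a *local* maximum, an entry larger than its horizontal and vertical neighbors?

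In an arbitrary $n\times n$ matrix, finding a local maximum takes $\Theta(n)$ deterministic probes [4,12,14]. Sun and Yao [16] showed that it takes $\Omega(n^{1-\delta})$ randomized probes and $\Omega(n^{1/2-\delta})$ quantum probes, for every $\delta>0$. Demaine and Langerman [8] asked which structural assumptions make the problem polylogarithmic, and gave nearly tight bounds under several kinds of unimodality. For square matrices, total monotonicity is the one assumption in their table that is left with an exponential gap. Their upper bound is the $O(n)$ bound for arbitrary matrices. Their lower bound is $\Omega(\log n)$, or $\Omega(\log^2 n)$ by their Theorem 3.

We know of no later improvement. Other work on probing totally monotone matrices treats global problems. Bradford and Reinert [6] give linear lower bounds with explicit constants for finding all row minima, and Senge [15, §10.33.2] considers quantum algorithms for comparing the global maximum with a threshold.

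We show that the linear deterministic bound cannot be improved, even if the matrix is also *unimodal*, meaning that it has exactly one local maximum. Randomized and quantum algorithms do benefit from total monotonicity, but only polynomially. The randomized complexity also depends on the shape of the matrix in an unexpected way. A wide matrix costs about the square root of its shorter side. A tall matrix can cost its shorter side to the power $3/4$, $7/8$, $15/16,\dots$, according to its height. Table 1 lists the bounds.

| Algorithm | Shape ($m$ rows, $n$ columns) | Probes | |
|---|---|---|---|
| Deterministic | $m\le n$ | $\Theta(m+\log n)$ | Thm. 1 |
| Deterministic | $m\ge n$ | $\Theta(n\log m/\log n)$ | Thm. 1 |
| Randomized | $m\le n$ | $\Omega(\sqrt m)$ and $O(\sqrt m\log n)$ | Thm. 2 |
| Randomized | $m\le n^{k-1/2+2^{-k}}$, $k$ fixed | $O(n^{1-2^{-k}}\log n)$ | Thm. 3 |
| Randomized | $m\ge n^k$, $k\le\lg n$ | $\Omega(n^{1-2^{-k}})$ | Thm. 3 |
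| Quantum | $m\le n$ | $\Omega(m^{1/3})$ and $O(m^{1/3}\log n)$ | Thm. 4 |

**Table 1.** Probes needed to find a local maximum of a totally monotone matrix. Here $m,n\ge2$ and $k$ is a positive integer. The lower bounds hold for unimodal matrices.

For rectangular matrices, the first two lines also improve the upper bound $O(\mathit{min}\cdot(1+\lg(\mathit{max}/\mathit{min})))$ listed in [8], where $\mathit{min}$ and $\mathit{max}$ are the side lengths.

Section 2 collects basic lemmas. Section 3 gives the construction behind all of our polynomial lower bounds, which encodes the depth-first traversal of a hidden tree in a totally monotone matrix. We then treat deterministic (Section 4), randomized (Section 5) and quantum (Section 6) algorithms.

## 2 Basic Lemmas

Write $[N]=\{0,\dots,N-1\}$ and $\lg=\log_2$. A matrix is a function $f:[m]\times[n]\to\mathbb R$, whose entries we assume to be distinct. Row $r'$ *beats* row $r$ in column $x$ if $f(r',x)>f(r,x)$. The matrix is *totally monotone* if, whenever $r<r'$, the columns in which $r'$ beats $r$ form a possibly empty suffix. This is total $+j$ monotonicity in the terminology of [8], and submatrices inherit it.

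A probe returns the value of one entry, and we count only probes. Our lower bounds are not restricted to comparison-based algorithms. Randomized and quantum algorithms may err with probability $1/3$. Our own randomized algorithms never err and we bound their expected cost, which suffices by Markov's inequality.

The first two lemmas are standard.

**Lemma 1 (climbing).** *Given a position in a sequence of $N$ distinct numbers, $O(1+\log N)$ probes find a local maximum whose value is at least the value at that position.*

*Proof.* Maintain an interval and a position in it whose value exceeds the values bordering the interval. Probe the two entries on either side of the midpoint. Keep the best of the three positions and the half containing it. □

**Lemma 2 (sampling).** *Draw $s$ independent uniform samples from a list of $M$ values. In expectation, at most $M/(s+1)$ members of the list strictly exceed all the samples.*

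*Proof.* By symmetry, one further sample strictly exceeds the others with probability at most $1/(s+1)$. □

**Lemma 3 (padding).** *A lower bound for a finite family of unimodal, totally monotone $m\times n$ matrices also holds for such matrices of any size $m'\times n'$ with $m'\ge m$ and $n'\ge n$.*

*Proof.* Let $K$ exceed the difference of any two entries in the family. Append columns, each equal to the preceding column minus $K$. Then append rows of fixed distinct values, each row lying entirely below all preceding rows. This preserves total monotonicity and the set of local maxima. One probe of the original matrix simulates any probe of the new one. □

We describe hard families by entries that are tuples, compared lexicographically. To obtain real entries, replace each tuple by its rank among all tuples occurring in the whole family. A probe then reveals only the tuple.

## 3 Hiding a Tree in a Matrix

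Fix positive integers $N_1,\dots,N_k$, called the *widths*. A *word* is a sequence $w_1\cdots w_j$ with $0\le j\le k$ and $w_i\in[N_i]$. Words are ordered as in a dictionary, so a word precedes its extensions.

A *tree* $T$ is a nonempty prefix-closed set of words such that $u0\in T$ whenever $u\in T$ has length less than $k$. Its *leaves* are its words of length $k$. Let $\pi(w)$ be the longest prefix of $w$ that belongs to $T$. We define a matrix $F_T$ with $\prod_j N_j$ rows and $\sum_j N_j$ columns.

*Rows and columns.* The rows are all words of length $k$, in order. The columns are the pairs $(j,x)$ with $1\le j\le k$ and $x\in[N_j]$, in the order
$$(k,0),\dots,(k,N_k-1),\ (k-1,0),\dots,(k-1,N_{k-1}-1),\ \dots,\ (1,N_1-1).$$
Let $\#c\ge1$ be the position of column $c$ in this list. If rows $r<r'$ first differ in position $i$, their *split column* is $\sigma(r,r')=(i,r'_i)$. Since $r'_i\ge1$, this is never the first column.

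*Background.* For $c=(j,x)$, put
$$b(r,c)=(-r_1,\dots,-r_{j-1},\ \pm r_j,\ r_{j+1},\dots,r_k),$$
with the plus sign exactly when $r_j\le x$. Inspecting the first position in which rows $r<r'$ differ gives
$$b(r',c)>b(r,c)\iff c\ge\sigma(r,r').\tag{1}$$

*Addresses.* For $c=(j,x)$, the *address* of the cell $(r,c)$ is the word
$$a(r,c)=r_1\cdots r_{j-1}\max(r_j,x).$$
Directly from the definition, for $r<r'$,
$$c\ge\sigma(r,r')\ \Longrightarrow\ a(r,c)=a(r',c).\tag{2}$$

*Wires.* If $r$ is a leaf and $r'$ is the next leaf of $T$, the *exit* of $r$ is $e(r)=\sigma(r,r')$. Put $e(r)=+\infty$ for the last leaf, and $e(r)=-\infty$ for rows that are not leaves. Call $(r,c)$ a *wire cell* if $c<e(r)$.

*Entries.* Define
$$F_T(r,c)=\begin{cases}\bigl(r,\ +\#c,\ b(r,c)\bigr)&\text{if $(r,c)$ is a wire cell,}\\[2pt] \bigl(\pi(a(r,c)),\ -\#c,\ b(r,c)\bigr)&\text{otherwise.}\end{cases}$$
The first component is the *label* of the cell. The entries are distinct. Figure 1 shows an example.

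```
       x=0   1    2    3    4    5    6
r=0     0→   0→   0→   3↓   ·    5↓   ·
r=1     ·    ·    ·    3↓   ·    5↓   ·
r=2     ·    ·    ·    3↓   ·    5↓   ·
r=3     3→   3→   3→   3→   3→   5↓   ·
r=4     ·    ·    ·    ·    ·    5↓   ·
r=5     5→   5→   5→   5→   5→   5→   5*
r=6     ·    ·    ·    ·    ·    ·    ·
```

**Fig. 1.** Labels for $k=1$, $N_1=7$ and leaves $0,3,5$. An arrow shows an uphill step, and the star marks the maximum. A dot is the empty label. Dotted cells climb to the left, or upward in the first column.

**Lemma 4.**
*(a) If $x>r_j$ and $r_1\cdots r_{j-1}x\in T$, then $e(r)\le(j,x)$.*
*(b) A wire cell exceeds every non-wire cell with the same address.*

*Proof.* (a) We may assume that $r$ is a leaf. The word $r_1\cdots r_{j-1}x0\cdots0$ is a later leaf. So the next leaf first differs from $r$ either after position $j$, or in position $j$ with a letter at most $x$.

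(b) Let $(r,c)$ be a wire cell, with $c=(j,x)$. If $x\le r_j$, its address is a prefix of $r$. If $x>r_j$, its address is not in $T$, by (a). In both cases $\pi(a(r,c))$ is a prefix of $r$. The wire cell therefore has at least as large a label as the non-wire cell, and it has the larger second component. □

**Lemma 5.** *$F_T$ is totally monotone.*

*Proof.* Let $r<r'$ have longest common prefix $u$ and split column $\sigma=(i,t)$.

Suppose first that $c\ge\sigma$. By (2), the two cells in column $c$ have the same address. If neither is a wire cell, $r'$ wins by (1). If exactly one is a wire cell, that one wins by Lemma 4(b).

If instead $c<\sigma$, then $r'$ and $a(r',c)$ both begin with $ut$. Each of $r$ and $a(r,c)$ begins with $u$ followed by a letter smaller than $t$. We now distinguish two cases.

*Case 1: $ut\in T$.* For $c<\sigma$, the label in row $r'$ begins with $ut$, and the label in row $r$ is smaller. For $c\ge\sigma$, the cell $(r,c)$ is not a wire cell, by Lemma 4(a). Thus $r'$ wins in every column.

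*Case 2: $ut\notin T$.* Then row $r'$ has no wire cells. For $c<\sigma$, its label is $\pi(u)$, which is a prefix of the label in row $r$. If the labels differ, $r$ wins. If they agree, they have length less than $k$, so neither cell is a wire cell and $r$ wins by (1). Thus $r'$ wins exactly when $c\ge\max\{\sigma,e(r)\}$. □

**Lemma 6.** *The only local maximum of $F_T$ is the last cell in the row of the last leaf. More precisely, every other cell*

*(i) has a larger horizontal neighbor, or*
*(ii) lies in the first column and has a larger neighbor in the preceding row, or*
*(iii) lies in a later column and has a larger neighbor in the following row.*

*Proof.* Let $(r,c)$ be any other cell, with $c=(j,x)$.

Suppose it is a wire cell. Then it has a right neighbor, because only the wire of the last leaf reaches the last column. If that neighbor is a wire cell, it is larger. Otherwise it lies in column $e(r)$. Its label is then the next leaf truncated just after the first difference from $r$, and this word exceeds $r$. So (i) holds. From now on, $(r,c)$ is not a wire cell.

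Suppose $c$ is the first column. Then $r$ is not a leaf, and the label is $v=\pi(r)$, of length less than $k$. Since $v0\in T$, the letter of $r$ after $v$ is nonzero. Hence the preceding row exists and begins with $v$. Its cell in column $c$ either has a larger label, or is a non-wire cell with label $v$ that wins by (1). So (ii) holds.

Suppose $x>r_j$ and $a(r,c)\in T$. The following row $r^+$ exists, begins with $r_1\cdots r_{j-1}$, and has $r^+_j\le x$. Thus $\sigma(r,r^+)\le c$, and $r^+$ wins by (1), (2) and Lemma 4(b). So (iii) holds.

In the remaining case there is a preceding column $c^-$. The label $v$ is a prefix of $r$ of length at most $j$, and of length less than $j$ if $x>r_j$. We claim that $v$ is a prefix of $a(r,c^-)$:

- If $x=0$, that address begins with $r_1\cdots r_j$.
- If $0<x\le r_j$, it equals $r_1\cdots r_j$.
- If $x>r_j$, it begins with $r_1\cdots r_{j-1}$.

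Whether or not $(r,c^-)$ is a wire cell, it therefore has label at least $v$ and a larger second component. So (i) holds. □

For $k=1$ and $N_1=N$, a tree is just a set $S\subseteq[N]$ containing $0$. We then write $F_S$ and index the columns by $[N]$. Note the following:

> (∗) The entry $F_S(r,x)$ depends on $S$ only through whether $\max(r,x)\in S$, whether $r\in S$, and, if $r\in S$, the successor of $r$ in $S$ (or its absence).

## 4 Deterministic Probing

**Theorem 1.** *Let $m,n\ge2$. Finding a local maximum of a totally monotone $m\times n$ matrix takes $\Theta(m+\log n)$ deterministic probes if $m\le n$, and $\Theta(n\log m/\log n)$ if $m\ge n$. The lower bounds hold for unimodal matrices.*

### 4.1 Upper Bounds

The first algorithm combines the pairing step of Megiddo's prune-and-search [13] with multiplicative weights [11].

**Lemma 7.** *$O(m+\log n)$ probes suffice.*

*Proof.* Let $g(x)$ be the largest entry of column $x$. A local maximum of $g$ yields a local maximum of $f$. We maintain an interval $I$ of columns such that $g$ decreases on leaving $I$ at either end. We also maintain a set $R$ of rows containing the maximum of every column of $I$.

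A *cut* between two adjacent columns of $I$ evaluates $g$ on both and keeps the side with the larger value. It costs $2|R|$ probes.

While $|R|,|I|\ge2$, perform the following round. Form $p=\lfloor|R|/2\rfloor$ disjoint pairs of rows, and give each column of $I$ weight 1. For each pair in turn, compare its rows at a weighted median column $x$. If the later row wins, it wins throughout the suffix of $I$ starting at $x$. Otherwise the earlier row wins throughout the prefix of $I$ ending at $x$. Record this suffix or prefix and halve its weights. It carried at least half of the total weight, so after all pairs the total is at most $(3/4)^p|I|$.

Let $I_1$ consist of the columns lying in at least $p/10$ recorded prefixes. Let $I_3$ consist of the other columns lying in at least $p/10$ recorded suffixes, and let $I_2$ be the rest. Then $I_1,I_2,I_3$ are consecutive, possibly empty, intervals. At most two cuts reduce $I$ to one of them.

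If we keep $I_1$, then at least $p/10$ recorded prefixes contain all of it, and we delete the losing rows of those pairs from $R$. The case of $I_3$ is symmetric. If we keep $I_2$, each of its columns has weight at least $2^{-p/5}$. Since $(3/4)^5<1/4$,
$$|I_2|\le 2^{p/5}(3/4)^p|I|\le2^{-p/5}|I|.$$

Thus a round costs at most $5|R|$ probes and decreases $|R|+\lg|I|$ by at least $p/10\ge|R|/30$. All rounds together cost $O(m+\log n)$. We finish by scanning $R$ if $|I|=1$, or by bisecting with cuts if $|R|=1$. □

**Lemma 8.** *If $m\ge n\ge2$, then $O(n\log m/\log n)$ probes suffice.*

*Proof.* Maintain an interval $J$ of rows and a cell $p$ in those rows that exceeds every entry of the rows bordering $J$. If $|J|\le4n$, SMAWK finds the largest entry in these rows, which is a local maximum.

Otherwise select $4n$ evenly spaced rows of $J$, together with the row of $p$. Move $p$ to their largest entry, found by SMAWK in $O(n)$ probes. Shrink $J$ to the new row of $p$ and the runs of unselected rows of $J$ adjacent to it. The invariant is preserved, and the new interval has at most $2|J|/(4n)+1\le|J|/n$ rows. □

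### 4.2 Lower Bounds

**Lemma 9.** *For $N\ge2$ and $t\ge0$, some finite family $\mathcal F_t$ of unimodal, totally monotone $N^t\times N$ matrices requires at least $t\lfloor(N-1)/2\rfloor$ deterministic probes.*

*Proof.* Let $\mathcal F_0$ consist of one increasing row and one decreasing row. For $A\in\mathcal F_{t-1}$ and $0\in S\subseteq[N]$, define a matrix whose rows are the pairs $(r,y)\in[N]\times[N^{t-1}]$ in lexicographic order. Its entry in column $x$ is
$$\begin{cases}(1,\ A(y,x))&\text{if } r=\max S,\\ (0,\ F_S(r,x),\ -y)&\text{if } r\ne\max S\text{ and }x=0,\\ (0,\ F_S(r,x),\ +y)&\text{if } r\ne\max S\text{ and }x>0.\end{cases}$$
These matrices form $\mathcal F_t$. Call the rows with a given $r$ *block* $r$.

Row $\max S$ wins every column of $F_S$, so rows in different blocks compare as they do in $F_S$. Each block is itself totally monotone. Hence the whole matrix is totally monotone.

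Outside block $\max S$, each alternative of Lemma 6 still supplies a larger neighbor, by our choice of the sign of $y$. The only local maximum is therefore that of $A$.

The adversary calls an index *touched* once it has occurred as the block or the column of a probe. It starts with $S=\{0\}$ and keeps $\max S$ equal to the least untouched index. When a probe touches $s=\max S$, the adversary first adds the new least untouched index $s'$ to $S$. It always answers according to the current $S$. By (∗), adding $s'$ changes only blocks $s$ and $s'$ and column $s'$, so all earlier answers remain valid.

A probe touches at most two indices, so the adversary can continue for $\lfloor(N-1)/2\rfloor$ probes. Throughout, block $\max S$ is unprobed and every $A\in\mathcal F_{t-1}$ is consistent with the answers. These matrices do not all have their maximum in the same place, so the algorithm cannot stop. What remains of it must solve $\mathcal F_{t-1}$, and the claim follows by induction. □

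*Proof of Theorem 1.* Lemmas 7 and 8 give the upper bounds.

Consider the sequence equal to $i$ at positions $i\le z$ and to $-i$ at positions $i>z$. Its only local maximum is $z$, and as $z$ varies, each probe has at most two possible answers. With Lemma 3, this gives a lower bound of $\lg\max\{m,n\}$, which settles the case $\min\{m,n\}=2$.

Otherwise, also apply Lemmas 9 and 3. Take $N=m$ and $t=1$ if $m\le n$. Take $N=n$ and $t=\lfloor\log_n m\rfloor$ if $m\ge n$. □

## 5 Random Probing

**Theorem 2.** *For $2\le m\le n$, finding a local maximum of a totally monotone $m\times n$ matrix takes $\Omega(\sqrt m)$ and $O(\sqrt m\log n)$ randomized probes. The lower bound holds for unimodal matrices.*

**Theorem 3.** *Let $m,n\ge2$ and let $k$ be a positive integer. Consider randomized algorithms that find a local maximum of a totally monotone $m\times n$ matrix.*

*(a) If $m\le n^{k-1/2+2^{-k}}$, then $O(n^{1-2^{-k}}\log n)$ probes suffice, with a constant depending on $k$.*

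*(b) If $m\ge n^k$ and $k\le\lg n$, then $\Omega(n^{1-2^{-k}})$ probes are necessary, with an absolute constant, even for unimodal matrices.*

In particular, for $n\ge4$, a matrix with $n^{\lceil\lg\lg n\rceil}$ rows can require $\Omega(n)$ randomized probes.

### 5.1 Upper Bounds

We follow Aldous's strategy of sampling and then climbing [3]. Total monotonicity lets us sample from only $2m$ special cells.

**Lemma 10.** *Given a starting cell, $O(\sqrt m\log(2mn))$ expected probes find a local maximum of at least the starting value.*

*Proof.* For $0<r<m$, let $t_r$ be the first column in which row $r$ beats row $r-1$, or $n$ if there is none. Binary search finds $t_r$. Put $t_0=0$ and $t_m=n$. A cell $(r,x)$ exceeds its vertical neighbors exactly when $t_r\le x<t_{r+1}$.

Call $(r,t_r-1)$ and $(r,t_{r+1})$ the *gates* of row $r$. A gate outside the matrix has value $-\infty$.

A *step* first climbs in the current column, using Lemma 1, to a cell $(r,x)$. It then climbs in the part of row $r$ between its two gates, inclusive. Either it ends at a local maximum of the matrix, or it ends at a gate strictly larger than the cell where it began. A step costs $O(\log(2mn))$ probes.

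Sample $\lceil\sqrt m\rceil$ of the $2m$ gates, and take steps from the best of the samples and the starting cell. By Lemma 2, the expected number of steps is $O(\sqrt m)$. □

*Proof of Theorem 3(a).* Put $m_k=n^{k-1/2+2^{-k}}$ and $s_k=n^{1-2^{-k}}$. Then
$$m_1=n,\qquad m_k=s_km_{k-1},\qquad s_k^2=ns_{k-1}.$$
We prove by induction that, for $m=O(m_k)$, a local maximum at least as large as a given cell $p$ can be found in $O(s_k\log n)$ expected probes. Lemma 10 is the case $k=1$.

For $k>1$, call a row a *fence* if its index is a multiple of $\lceil m_{k-1}\rceil$. There are $O(s_k)$ fences. We first determine which fence is best in each column, by inserting the fences in order. A new fence beats all earlier fences on a suffix of the columns, and binary search finds this suffix with two probes per test. The total cost is $O(s_k\log n)$. Afterward, one probe gives the largest fence entry $G(x)$ of any column $x$.

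Sample $\lceil s_k\rceil$ columns, and move $p$ to the best fence cell in them if that is an improvement. Call column $x$ *open* if $G(x)>f(p)$. By Lemma 2, the expected number of open columns is at most $n/s_k$.

Now repeat the following. Take the window of rows from the nearest fence strictly before $p$ to the nearest fence strictly after $p$, inclusive. Where there is no such fence, the window extends to the end of the matrix. The window has $O(m_{k-1})$ rows, so we can recursively find a local maximum $p'$ of it with $f(p')\ge f(p)$.

If $p'$ is on neither bounding fence, it is a local maximum of the matrix and we stop. Otherwise $f(p')>f(p)$, so the column of $p'$ is open. Move $p$ to the best fence cell of that column. This closes the column and opens no other.

The expected number of recursive calls is at most $1+n/s_k$. Each uses fresh randomness and costs $O(s_{k-1}\log n)$ in expectation, for a total of $O(s_k\log n)$. □

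### 5.2 Lower Bounds

A *leaf query* to a tree names a word $r$ of length $k$. It returns $\pi(r)$ and, if $r$ is a leaf, either the next leaf or the statement that there is none.

Two leaf queries simulate a probe of $F_T(r,c)$. One is at $r$, and the other is at $a(r,c)$ padded with zeros. By Lemma 6, an algorithm that optimizes $F_T$ with $P$ probes therefore yields a strategy that queries the last leaf within $2P+1$ leaf queries.

Call a distribution on trees *$q$-hard* if every deterministic strategy making fewer than $q$ leaf queries has probability at most $1/2$ of querying the last leaf. Every distribution is 1-hard, including the trivial one for $k=0$.

For $k=1$, the problem resembles searching a sorted linked list with random access, which is known to have square-root complexity [7]. The next lemma iterates the underlying tradeoff. To discover another child of the root, a strategy must either guess it or finish the subtree of its predecessor.

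**Lemma 11.** *Suppose that the widths $N_2,\dots,N_k$ admit a $q$-hard distribution, where $q\ge1$. Then the widths $N_1,\dots,N_k$ admit a $q'$-hard distribution, where $q'=\sqrt{N_1q}/32$.*

*Proof.* Let $\mu$ be the given distribution. Put $\lambda=\sqrt{N_1/q}$, so that $q'=\lambda q/32$. If $\lambda\le32$, give the root the single child $0$, with a subtree drawn from $\mu$. This distribution is $q$-hard, and $q\ge q'$.

Assume now that $\lambda>32$, and put $\rho=\lambda/N_1\le1$. Let the set $S$ of children of the root contain $0$, and contain each other letter independently with probability $\rho$. Give the children $s_0<s_1<\cdots$ independent subtrees drawn from $\mu$.

Fix a strategy that makes fewer than $q'$ queries. Initially $s_0$ is the *current* child. *Phase* $i$ consists of the queries made while $s_i$ is current. It is completed when the last leaf below $s_i$ is queried. The answer then reveals $s_{i+1}$, if it exists, and that child becomes current. A query is *lucky* if its first letter belongs to $S$ and exceeds the current child. We stop the run at the first lucky query, or when the last leaf is queried.

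*Lucky queries are unlikely.* Condition on any transcript of a run that has not stopped, with current child $s$. The transcript constrains only the children up to $s$, their subtrees, and the absence of certain larger letters from $S$. Any given letter above $s$ therefore belongs to $S$ with conditional probability $0$ or $\rho$. So a lucky query occurs with probability at most $q'\rho=1/32$.

*There are many children.* The size $|S|$ has mean at least $\lambda$ and variance at most $\lambda$. By Chebyshev's inequality,
$$\Pr[\,|S|<\lambda/2\,]\le4/\lambda\le1/8.$$

*Many phases are expensive.* Call a phase *short* if it is completed with fewer than $q$ queries. Condition on $S$ and on the subtrees of $s_0,\dots,s_{i-1}$. This determines the run up to the start of phase $i$, because the first leaf below $s_i$ is always $s_i0\cdots0$. It also determines the effect of every query in phase $i$ whose first letter is not $s_i$.

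Phase $i$, if it is reached, is thus a deterministic strategy against a fresh sample from $\mu$. It is short with conditional probability at most $1/2$. Given $S$, the number of short phases is therefore stochastically dominated by a binomial variable with parameters $|S|$ and $1/2$. If $|S|\ge\lambda/2$, Chebyshev's inequality shows that this number reaches $3|S|/4$ with probability at most $4/|S|\le1/4$.

Finally, suppose that the last leaf is queried without any lucky query, and that $|S|\ge\lambda/2$. Then all $|S|$ phases are completed, and fewer than $q'/q=\lambda/32$ of them are not short. So more than $3|S|/4$ are short. The strategy thus succeeds with probability at most $1/32+1/8+1/4<1/2$. □

*Proof of Theorems 2 and 3(b).* Apply Lemma 11 $k$ times, starting from the trivial tree and replacing $q$ by $\max\{q,1\}$ where needed. This gives a $q$-hard distribution with
$$q=\prod_{j=1}^k\left(\frac{N_j}{2^{10}}\right)^{2^{-j}}\ \ge\ 2^{-10}\prod_{j=1}^kN_j^{\,2^{-j}}.$$
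Take a randomized algorithm making $P\ge1$ probes, and fix its coins so that it succeeds with probability at least $2/3$ on this distribution. The simulation above gives $3P\ge2P+1\ge q$.

For Theorem 2, take $k=1$ and $N_1=m$, and apply Lemma 3. The upper bound is Lemma 10.

For Theorem 3(b), take $N_j=\lfloor n/2^j\rfloor\ge n/2^{j+1}$. The matrix $F_T$ then has at most $n$ columns and at most $n^k$ rows, so Lemma 3 applies. Since $\sum_{j\ge1}(j+1)2^{-j}=3$, we obtain $q\ge2^{-13}n^{1-2^{-k}}$. □

## 6 Quantum Probing

The upper bound below adapts Aaronson's quantum version of sampling and climbing [1]. The lower bound uses the hybrid method of Bennett et al. [5].

**Theorem 4.** *For $2\le m\le n$, finding a local maximum of a totally monotone $m\times n$ matrix takes $\Omega(m^{1/3})$ and $O(m^{1/3}\log n)$ quantum probes. The lower bound holds for unimodal matrices.*

*Proof.* The algorithm of Dürr and Høyer [9] finds the largest of $s$ values with $O(\sqrt s)$ evaluations and any fixed positive error probability. Apply it to $s=\lceil m^{2/3}\rceil$ sampled gates, and then take steps as in Lemma 10. By Lemma 2 and Markov's inequality, $O(m^{1/3})$ steps from the best sample suffice with probability at least $9/10$. Evaluations and steps each cost $O(\log n)$ probes.

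For the lower bound, Lemma 3 lets us assume $n=m$. Consider $F_S$, where $S\subseteq[m]$ contains $0$ and contains each other index independently with probability $\rho=m^{-2/3}$. Let $S_t$ consist of the $t+1$ smallest elements of $S$, or all of $S$ if there are fewer. Given $S_t$, any fixed index lies in $S\setminus S_t$ with probability at most $\rho$.

Take an algorithm making $P\le m^{1/3}/100$ probes. In a *hybrid run*, answer its $t$-th probe using $F_{S_t}$. The state just before this probe depends only on $S_{t-1}$. By (∗), the matrices $F_{S_t}$ and $F_S$ differ only in rows and columns indexed by $S\setminus S_{t-1}$. The expected total squared amplitude on cells where they differ is therefore at most $2\rho$.

By the triangle inequality and Jensen's inequality, the final states of the hybrid run and the true run are at expected distance at most $2P\sqrt{2\rho}<0.03$. Their success probabilities thus differ by at most $0.06$.

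The final hybrid state depends only on $S_P$. It yields the correct row $\max S$ with probability at most
$$\rho+\Pr[\,|S|\le P+1\,]=o(1),$$
since $|S|$ is concentrated around $m^{1/3}$. So for large $m$ the true run succeeds with probability less than $2/3$. □

## 7 Conclusion

Total monotonicity does not permit polylogarithmic local optimization, even together with a unique local maximum. It matters here that monotonicity is assumed in only one direction. If the transpose is also totally monotone, as it is for inverse Monge matrices, then the nested binary search used for Tarski fixed points (see [10]) takes $O(\log m\log n)$ probes. Indeed, suppose a local maximum $(r,x)$ of the middle column has a larger right neighbor. Then every step out of the quadrant of rows $\ge r$ and columns $>x$ goes downhill, and the left case is symmetric.

Two gaps remain. Our randomized and quantum bounds for square matrices are a factor $\log n$ apart. For $n^\alpha\times n$ matrices, Theorem 3 places the randomized exponent at $1-\Theta(2^{-\alpha})$, but we have not determined its exact value for $\alpha>1$. For example, we do not know whether $n^{3/4+o(1)}$ probes suffice for $n^2$ rows.

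## References

1. S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 35(4):804–824, 2006.
2. A. Aggarwal, M. M. Klawe, S. Moran, P. W. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.
3. D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 11(2):403–413, 1983.
4. I. Althöfer and K.-U. Koschnick. On the deterministic complexity of searching local maxima. *Discrete Appl. Math.*, 43(2):111–113, 1993.
5. C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26(5):1510–1523, 1997.
6. P. G. Bradford and K. Reinert. Lower bounds for row minima searching. Research Report MPI-I-96-1-029, Max-Planck-Institut für Informatik, 1996.
7. B. Chazelle, D. Liu, and A. Magen. Sublinear geometric algorithms. *SIAM J. Comput.*, 35(3):627–646, 2005.
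8. E. D. Demaine and S. Langerman. Optimizing a 2D function satisfying unimodality properties. In *Proc. 13th European Symposium on Algorithms*, volume 3669 of *LNCS*, pages 887–898, 2005.
9. C. Dürr and P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.
10. K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In *Proc. 11th Innovations in Theoretical Computer Science Conference*, 2020.
11. N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inform. and Comput.*, 108(2):212–261, 1994.
12. D. C. Llewellyn, C. Tovey, and M. Trick. Local optimization on graphs. *Discrete Appl. Math.*, 23(2):157–178, 1989.
13. N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM J. Comput.*, 12(4):759–776, 1983.
14. A. Mityagin. On the complexity of finding a local maximum of functions on discrete planar subsets. *Theoret. Comput. Sci.*, 310(1–3):355–363, 2004.
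15. S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
16. X. Sun and A. C.-C. Yao. On the quantum query complexity of local search in two and three dimensions. *Algorithmica*, 55(3):576–600, 2009.
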